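\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\W}{\mathsf{W}_2}
\newcommand{\PI}{\mathsf{PI}}
\newcommand{\LSI}{\mathsf{LSI}}
\newcommand{\Exc}{\mathsf{Exc}}
\newcommand{\Site}{\mathsf{Site}}
\newcommand{\dd}{\mathrm{d}}

\title{From Poincar\'e to log-Sobolev inequalities for unbounded spins:\\ a necessary and sufficient two-scale criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\mu\propto e^{-H}$ be a probability measure on a product of $n$ Euclidean spaces, and suppose that the off-diagonal blocks of $\nabla^2H$ are bounded in operator norm. The bound need not be small. We prove that the conditional distributions of $\mu$ satisfy a uniform log-Sobolev inequality if and only if they satisfy a uniform Poincar\'e inequality and their single-site marginals satisfy a uniform log-Sobolev inequality. Here ``uniform'' refers to all subsets of sites and all boundary conditions, and the constants in the equivalence depend neither on $n$ nor on the dimensions of the sites. The Poincar\'e inequality can be replaced by Lipschitz dependence on the boundary condition in the $2$-Wasserstein distance. For super-quadratic single-site potentials and an interaction with bounded Hessian, the condition on the marginals follows from the other one, so the uniform Poincar\'e and log-Sobolev inequalities are equivalent. This extends a classical equivalence for lattice systems to many-body interactions with no underlying geometry.
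\end{abstract}

\section{Introduction}

The error of a Markov chain Monte Carlo (MCMC) estimate depends on how fast the chain forgets its starting point and on how strongly the observable concentrates. A Poincar\'e inequality for the target gives decay of the $\chi^2$-divergence and exponential tails. A log-Sobolev inequality gives decay of relative entropy and Gaussian tails. For a system of $n$ sites, an initial distribution typically has relative entropy of order $n$ and $\chi^2$-divergence exponential in $n$. The two inequalities therefore give burn-in times of order $n$ and $\log n$ for the Langevin diffusion. The weaker inequality is much easier to verify, because it is a spectral statement. This paper determines when it can be upgraded to the stronger one, for systems whose mixed derivatives are bounded.

\subsection{Contributions to two-scale criteria}

A two-scale criterion splits the variables into two groups. It deduces a functional inequality for the joint law from inequalities for a marginal and for the conditional laws \cite{BB06,OR07,GOVW09}. Srinivasan \cite{Sri25} arranges such criteria in a hierarchy. A bound on the moment generating function of the score preserves the log-Sobolev inequality, and a bound on its variance preserves the Poincar\'e inequality. Together with the corresponding inequality for the conditional laws, each implies an \emph{exchange criterion}, which says that the conditional law is $\W$-Lipschitz in the conditioning variable.

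Each use of a two-scale criterion increases the constant, so iterating over $n$ sites gives a bound that grows with $n$. This leaves two questions.
\begin{itemize}
\item[\textbf{Q1}] If the exchange criterion holds for every splitting of the sites, does a log-Sobolev inequality hold with a constant independent of $n$?
\item[\textbf{Q2}] If all conditional laws satisfy a Poincar\'e inequality, what more is needed for them to satisfy a log-Sobolev inequality?
\end{itemize}
We answer both under one structural assumption: the mixed Hessian between any two disjoint groups of sites has operator norm at most $\kappa$, where $\kappa$ is any finite number. The missing ingredient is then a log-Sobolev inequality for the marginal of a \emph{single site}, under every boundary condition (Theorems~\ref{thm:main} and~\ref{thm:equiv}). This condition is necessary, and Example~\ref{ex:site} shows that it cannot be omitted. For super-quadratic potentials it is a consequence of the exchange criterion, and the hierarchy collapses (Theorem~\ref{thm:super}).

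The closest earlier results concern the lattice $\mathbb Z^d$. There the equivalence of uniform Poincar\'e and log-Sobolev inequalities is due to Stroock and Zegarli\'nski \cite{SZ92} and Lu and Yau \cite{LY93} for bounded spins, and to Yoshida \cite{Yos01} and Bodineau and Helffer \cite{BH00} for super-quadratic unbounded spins. Otto and Reznikoff \cite{OR07}, Menz \cite{Men14} and Henderson and Menz \cite{HM16} treat decaying interactions of infinite range. These arguments pass through spatial decay of correlations and use the geometry of the lattice. The criteria of \cite{OR07} and Marton \cite{Mar13} that need no geometry require the mixed derivatives to be small compared with the single-site log-Sobolev constants. Renormalisation and stochastic localisation \cite{BB21,CE22} use covariance bounds for Gaussian tilts of $\mu$, whereas we make assumptions only on conditional laws of $\mu$ itself.

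For finite spin spaces with marginals bounded below, spectral independence implies entropy factorisation on graphs of bounded degree \cite{CLV21,BCC22}, and recently on all graphs for pairwise systems \cite{Deg27}. For general many-body Hamiltonians on the hypercube with Hessian of small norm $\kappa$, the passage from variance to entropy in \cite{AJK24} loses a factor $n^{O(\kappa)}$. These results do not apply to unbounded continuous spins. To our knowledge, the equivalence proved here is the first for such spins that needs neither smallness nor geometry.

Our proof conditions on random sets of sites, as in \cite{CLV21}, and follows the relative entropy and the Wasserstein distance together. Let $w(p)$ be the root mean square distance between the conditional laws of $\nu$ and $\mu$ when a fraction $p$ of the sites is free, and let $\mathsf I$ be the Fisher information of $\nu$ relative to $\mu$. For $p$ bounded away from $1$, we prove a discrete form of
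\[
w(p)\ \lesssim\ \int_0^p\big(\sqrt{\mathsf I}+\kappa\,w(q)\big)\frac{\dd q}{\sqrt q}.
\]
The kernel is integrable at $0$. Hence the $\log n$ scales of the system cost a constant factor in total, however large $\kappa$ is.

\subsection{Consequences for MCMC estimation}

For super-quadratic potentials and an interaction with bounded Hessian, any criterion that gives a Poincar\'e inequality uniformly in the boundary condition now gives a log-Sobolev inequality. Section~\ref{sec:examples} applies this to the Helffer--Ledoux criterion and to Dobrushin's uniqueness condition. Section~\ref{sec:mcmc} derives entropy contraction and an error bound for two-block Gibbs samplers, with rates independent of $n$.

\section{Background}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $P[g]=\int g\,\dd P$. The $2$-Wasserstein distance is $\W$, and $\KL$ is the relative entropy. If $\nu=f\pi$ is a probability measure, its Fisher information is $\mathsf I(\nu\|\pi)=\nu[\|\nabla\log f\|^2]$. Optimal couplings are always chosen measurably in their marginals \cite[Cor.~5.22]{Vil09}.

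\subsection{Functional inequalities}

A probability measure $\pi$ satisfies $\PI(\gamma)$, respectively $\LSI(\gamma)$, if for all smooth compactly supported $g$,
\[
\mathsf{var}_\pi[g]\le\gamma\,\pi[\|\nabla g\|^2],\qquad\text{respectively}\qquad
\mathsf{ent}_\pi[g^2]\le2\gamma\,\pi[\|\nabla g\|^2].
\]
For absolutely continuous $\pi$, both inequalities extend to Lipschitz functions. The second can be written as $\KL(\nu\|\pi)\le\frac\gamma2\mathsf I(\nu\|\pi)$. Both pass to marginals, and $\LSI(\gamma)$ implies $\PI(\gamma)$.

We use two standard facts \cite{BGL14}.
\begin{itemize}
\item[(F1)] $\LSI(\gamma)$ implies Talagrand's inequality $\W^2(\nu,\pi)\le2\gamma\,\KL(\nu\|\pi)$ \cite{OV00,BGL01}.
\item[(F2)] If $U+g$ is $m$-strongly convex and $\sup g-\inf g\le B$, then $\pi\propto e^{-U}$ satisfies $\LSI(e^B/m)$. This combines the Bakry--\'Emery criterion and the Holley--Stroock lemma.
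\end{itemize}

\section{A two-scale criterion for many sites}

\subsection{Problem setup}\label{sec:setup}

Let $E_i=\R^{d_i}$ for $i\in[n]$, and let $E_T=\prod_{i\in T}E_i$. We consider $\mu\propto e^{-H}$ on $E_{[n]}$ with $H\in C^2$. For $T\subsetneq[n]$ and a \emph{boundary condition} $x\in E_T$, the conditional law of the other sites is
\[
\mu^x(\dd z)\propto e^{-H(x,z)}\,\dd z,\qquad z\in E_{T^c}.
\]
The case $T=\emptyset$ gives $\mu$ itself. The marginal of $\mu^x$ on $A\subseteq T^c$ is denoted by $\mu_A^x$. We use the same notation for other measures.

We assume that each $\mu^x$ is well defined and integrates $e^{\varepsilon\|z\|}$ for some $\varepsilon>0$, which may depend on $x$. Every measure with a Poincar\'e inequality has such a moment. Our structural assumption is
\begin{equation}\label{eq:mix}
\|\nabla_S\nabla_TH\|_{\mathrm{op}}\le\kappa\quad\text{everywhere, for all disjoint }S,T\subseteq[n].
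\end{equation}
It holds if $H(x)=\sum_iV_i(x_i)+W(x)$ with $\|\nabla^2W\|_{\mathrm{op}}\le\kappa$, whatever the $V_i$ are. The interaction $W$ need not be a sum of local or pairwise terms.

\subsection{Main results}

We use two conditions.
\begin{description}
\item[Exchange criterion, $\Exc(L)$.] For every $T\subsetneq[n]$ and all $x,y\in E_T$,
\[
\W(\mu^x,\mu^y)\le L\,\|x-y\|.
\]
\item[Single-site criterion, $\Site(\beta)$.] For every $T\subsetneq[n]$, $x\in E_T$ and $i\notin T$, the marginal $\mu_i^x$ satisfies $\LSI(\beta)$.
\end{description}

\subsubsection{Some remarks}

By Kuwada's duality \cite{Kuw10}, $\Exc(L)$ is the exchange criterion of \cite{Sri25}, imposed on every splitting. We do not require $L<1$. In $\Site(\beta)$, the sites outside $T\cup\{i\}$ are integrated out. The first example shows why this matters.

\begin{example}\label{ex:site}
Let $H(x_1,x_2)=(x_1-x_2)^2+\sqrt{1+(x_1+x_2)^2}$ on $\R^2$. Then \eqref{eq:mix} holds with $\kappa=2$, and the law of each coordinate given the other satisfies $\LSI(1/2)$. In rotated coordinates $\mu$ is a product of one-dimensional log-concave measures, so it satisfies a Poincar\'e inequality. It satisfies no log-Sobolev inequality, since $x_1+x_2$ has exponential tails.
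\end{example}

The second example shows that the exchange criterion alone does not preserve the log-Sobolev inequality, even for one splitting. In particular, the first assertion of \cite[Thm.~3.1]{Sri25} fails for the entropy. We do not use that assertion.

\begin{example}
Let $Y\sim\mathcal N(0,1)$ and $X\mid Y=y\sim\mathcal N(0,(2+\sin y)^{-1})$. The marginal and the conditional laws satisfy $\LSI(1)$. The conditional standard deviation is $\frac12$-Lipschitz in $y$, so this kernel satisfies the exchange criterion. The joint potential is
\[
H(x,y)=\tfrac12y^2+\tfrac12x^2(2+\sin y)-\tfrac12\log(2+\sin y).
\]
Let $y_k=(2k+1)\pi$ and $x_k=\sqrt{2y_k}$. At $(x_k,y_k)$ the gradient of $H$ is $O(y_k^{1/2})$, and within unit distance of this point the Hessian is $O(y_k)$. So $H$ has bounded oscillation on the disc $D_k$ of radius $y_k^{-1/2}$ around it. A rescaled bump function $g$ supported in $D_k$ satisfies
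\[
\mu[\|\nabla g\|^2]\le Cy_k\,\mu[g^2],\qquad
\mathsf{ent}_\mu[g^2]\ge\mu[g^2]\log\frac1{\mu(D_k)}\ge\big(\tfrac12y_k^2-C\big)\mu[g^2].
\]
Letting $k\to\infty$ shows that the joint law satisfies no log-Sobolev inequality.
\end{example}

\subsubsection{Main theorems}

\begin{theorem}\label{thm:main}
In the setup of Section~\ref{sec:setup}, assume $\Exc(L)$ and $\Site(\beta)$. Then $\mu$ and all its conditional laws satisfy $\LSI(\gamma)$ with
\[
\gamma=4\beta\exp\big(440\,\beta\kappa\,(1+L)^5\big).
\]
\end{theorem}

This answers \textbf{Q1}. We have not optimised the constant, and we do not know whether exponential dependence on the parameters is necessary. The next theorem answers \textbf{Q2}.

\begin{theorem}\label{thm:equiv}
In the setup of Section~\ref{sec:setup}, consider the following statements.
\begin{enumerate}
\item[(a)] Every $\mu^x$ satisfies $\LSI(\gamma)$.
\item[(b)] Every $\mu^x$ satisfies $\PI(\alpha)$, and $\Site(\beta)$ holds.
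\item[(c)] $\Exc(L)$ and $\Site(\beta)$ hold.
\end{enumerate}
Then (a) implies (b) with $\alpha=\beta=\gamma$, (b) implies (c) with $L=\alpha\kappa$, and (c) implies (a) with $\gamma$ as in Theorem~\ref{thm:main}. The three statements are thus equivalent, with constants independent of $n$ and $d_1,\dots,d_n$.
\end{theorem}

\subsubsection{Sufficient conditions for the single-site criterion}

\begin{proposition}\label{prop:site}
In the setup of Section~\ref{sec:setup}, assume $\Exc(L)$. Suppose that for each $i$ there is $g_i\in C^1(E_i)$, of oscillation at most $B$, such that $x_i\mapsto H(x)+g_i(x_i)$ is $\lambda$-strongly convex for all values of the other sites. If $\lambda>\kappa L$, then $\Site\big(e^B/(\lambda-\kappa L)\big)$ holds.
\end{proposition}

The hypothesis can be met for every $\lambda$ when the potentials grow fast enough. We call $H$ \emph{super-quadratic with parameters $(\kappa,v)$} if
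\[
H(x)=\sum_{i=1}^nV_i(x_i)+W(x),\qquad\|\nabla^2W\|_{\mathrm{op}}\le\kappa,\qquad\nabla^2V_i(a)\succeq v(\|a\|)\,\mathrm{Id},
\]
where $V_i,W\in C^2$ and $v:[0,\infty)\to\R$ is non-decreasing and unbounded. Such an $H$ fits the setup of Section~\ref{sec:setup}. Examples include $V_i(a)=\|a\|^4-b\|a\|^2-\langle h_i,a\rangle$, with any $b$ and any fields $h_i$.

\begin{theorem}\label{thm:super}
Let $H$ be super-quadratic with parameters $(\kappa,v)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Every $\mu^x$ satisfies $\LSI(\gamma)$.
\item[(b)] Every $\mu^x$ satisfies $\PI(\alpha)$.
\item[(c)] $\Exc(L)$ holds.
\end{enumerate}
Each of $\gamma,\alpha,L$ can be bounded in terms of any other one, $\kappa$ and $v$ only.
\end{theorem}

\subsection{Examples}\label{sec:examples}

\subsubsection{The Helffer--Ledoux criterion}

Let $d_i=1$ and let $H$ be smooth. Suppose that the law of each site given all the others satisfies $\PI(\beta_0)$, and that
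\begin{equation}\label{eq:HL}
\nabla^2H-\operatorname{diag}(\partial_1^2H,\dots,\partial_n^2H)\succeq-h\,\mathrm{Id}\quad\text{everywhere, with }h<1/\beta_0.
\end{equation}
Helffer \cite{Hel99} and Ledoux \cite[Prop.~3.1]{Led01} show that $\mu$ then satisfies $\PI((1/\beta_0-h)^{-1})$. The hypotheses pass to every $\mu^x$, so Theorem~\ref{thm:super} gives the following.

\begin{corollary}
If in addition $H$ is super-quadratic with parameters $(\kappa,v)$, then every $\mu^x$ satisfies a log-Sobolev inequality with a constant depending only on $\kappa$, $v$ and $1/\beta_0-h$.
\end{corollary}

The Otto--Reznikoff criterion involves the matrix of suprema $\sup|\partial_i\partial_jH|$. Condition \eqref{eq:HL} keeps the signs and is one-sided. For instance, it holds for every convex $W$ with $\partial_i^2W\le h<1/\beta_0$, however large $\kappa$ is.

\subsubsection{Dobrushin's condition}

For $i\ne j$, let $c_{ij}$ be the Lipschitz constant, with respect to $x_j$ and in the $1$-Wasserstein distance, of the law of site $i$ given all the others. Set $c_{ii}=0$.

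\begin{corollary}\label{cor:dob}
Let $H$ be super-quadratic with parameters $(\kappa,v)$, and suppose that $(c_{ij})$ has spectral radius $\varrho<1$. Then every $\mu^x$ satisfies a log-Sobolev inequality with a constant depending only on $\kappa$, $v$ and $\varrho$.
\end{corollary}

\section{Applications to MCMC}\label{sec:mcmc}

Under the hypotheses of Theorem~\ref{thm:main}, the Langevin diffusion for $\mu$ contracts relative entropy at rate $2/\gamma$. Since the theorem also covers the conditional laws, it applies to Gibbs samplers as well.

Fix a partition $[n]=S\cup T$ into non-empty sets. A \emph{sweep} of the two-block Gibbs sampler resamples $X_T$ given $X_S$, and then $X_S$ given $X_T$. The checkerboard sampler on a bipartite graph is an example. Let $\rho_J$ be the law after $J$ sweeps.

\begin{corollary}\label{cor:gibbs}
In the setup of Section~\ref{sec:setup}, suppose that every $\mu^x$ satisfies $\LSI(\gamma)$, for example by Theorem~\ref{thm:main}. Put $\theta=\gamma^2\kappa^2/(1+\gamma^2\kappa^2)$. Then, for $\rho_0$ of finite relative entropy,
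\[
\KL(\rho_J\|\mu)\le\theta^J\,\KL(\rho_0\|\mu).
\]
If $F$ is $1$-Lipschitz and $\widehat F$ is its average over the final states of $N$ independent chains, then
\[
\big(\E|\widehat F-\mu[F]|^2\big)^{1/2}\le\sqrt{\gamma/N}+\sqrt{2\gamma\,\theta^J\,\KL(\rho_0\|\mu)}.
\]
\end{corollary}

Thus an initial relative entropy polynomial in $n$ requires only $O(\log n)$ sweeps. The step from the log-Sobolev inequality to contraction is of the kind used for the proximal sampler in \cite{CCSW22}.

\section{Proofs}

By \eqref{eq:mix}, the map $z\mapsto\nabla_TH(x,z)$ is $\kappa$-Lipschitz for each $x\in E_T$. Hence, for probability measures $P,Q$ on $E_{T^c}$ with finite second moments,
\begin{equation}\label{eq:force}
\big\|P[\nabla_TH(x,\cdot)]-Q[\nabla_TH(x,\cdot)]\big\|\le\kappa\,\W(P,Q).
\end{equation}
For $y$ near $x$, we also have
\[
|H(y,z)-H(x,z)|\le C+\kappa\|y-x\|\|z\|,\qquad\|\nabla_TH(y,z)\|\le C+\kappa\|z\|,
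\]
with $C$ independent of $z$. Together with the exponential moment of $\mu^x$, these bounds justify differentiation in $x$ under the integral sign. In particular,
\begin{equation}\label{eq:score}
\nabla_x\log\frac{\dd\mu^x}{\dd z}(z)=-\nabla_TH(x,z)+\mu^x[\nabla_TH(x,\cdot)].
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Every $\mu^x$ inherits the hypotheses, so it suffices to treat $\mu$. Let $\nu=f\mu$ be a probability measure, where $f$ is proportional to $g^2+c$ with $g$ smooth and compactly supported and $c>0$. Write $\mathsf I=\mathsf I(\nu\|\mu)$. We prove that $\KL(\nu\|\mu)\le\frac\gamma2\mathsf I$. Letting $c\to0$ then gives $\LSI(\gamma)$.

Let $X\sim\nu$. For $0\le s\le n$, let $T$ be a uniformly random set of size $n-s$, independent of $X$, so that $s$ sites are free. Define
\[
\phi_s=\E\,\KL(\nu^{X_T}\|\mu^{X_T}),\qquad w_s=\big(\E\,\W^2(\nu^{X_T},\mu^{X_T})\big)^{1/2},
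\]
with $\phi_0=w_0=0$. Then $\phi_n=\KL(\nu\|\mu)$ and $w_n=\W(\nu,\mu)$. By $\Site(\beta)$, the covariance of each $\mu^x$ has trace at most $\beta\sum_id_i$. As $f$ is bounded above and away from zero, every $w_s$ is finite.

By the chain rule for relative entropy, for $s\ge1$,
\begin{equation}\label{eq:es}
e_s:=\phi_s-\phi_{s-1}=\E\,\KL(\nu_i^{X_T}\|\mu_i^{X_T}),
\end{equation}
where $i$ is uniform in $T^c$. Throughout the proof we set
\[
\delta=\frac1{8(1+L^2)}.
\]

\subsubsection{Entropy increments are controlled by transport}

\begin{lemma}\label{lem:energy}
For $1\le s\le n$,
\[
e_s\le\beta\Big(\frac{\mathsf I}n+\frac{\kappa^2w_{s-1}^2}{n-s+1}\Big).
\]
\end{lemma}

\begin{proof}
For $U\subseteq[n]$ and $x\in E_U$, let $f_U(x)=\mu^x[f(x,\cdot)]$, with $f_{[n]}=f$. This is the density of $\nu_U$ with respect to $\mu_U$. By \eqref{eq:score},
\begin{equation}\label{eq:grad}
\nabla\log f_U(x)=\nu^x[\nabla_U\log f]-\nu^x[\nabla_UH]+\mu^x[\nabla_UH].
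\end{equation}
This identity is the usual starting point of two-scale arguments \cite{OR07,Sri25}. Together with \eqref{eq:force}, it shows that $f_U$ is Lipschitz and that
\begin{equation}\label{eq:gradbound}
\|\nabla\log f_U(x)\|^2\le2\,\nu^x[\|\nabla_U\log f\|^2]+2\kappa^2\,\W^2(\nu^x,\mu^x).
\end{equation}

In \eqref{eq:es}, put $U=T\cup\{i\}$. Then $U$ is uniform among sets of size $n-s+1$, and $i$ is uniform in $U$. The density of $\nu_i^{X_T}$ with respect to $\mu_i^{X_T}$ is proportional to $f_U(X_T,\cdot)$. So $\Site(\beta)$ gives
\[
e_s\le\frac\beta2\,\E\|\nabla_i\log f_U(X_U)\|^2=\frac{\beta}{2(n-s+1)}\,\E\|\nabla\log f_U(X_U)\|^2.
\]
Now apply \eqref{eq:gradbound}. Since $U$ is independent of $X$, we have $\E\|\nabla_U\log f(X)\|^2=\frac{n-s+1}n\,\mathsf I$. The mean of the squared distance is $w_{s-1}^2$.
\end{proof}

\subsubsection{Transport increments are controlled by entropy}

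\begin{lemma}\label{lem:transport}
Let $0\le r<s\le n$ and $\ell=s-r$.
\begin{enumerate}
\item[(i)] If $\ell\le2\delta s$, then $w_s\le2w_r$.
\item[(ii)] If $\ell-1\le2\delta(r+1)$, then $w_s\le w_r+\sqrt{\beta(\phi_s-\phi_r)/\delta}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $T$ be uniform of size $n-s$, and let $A$ be a uniform subset of $T^c$ of size $\ell$, both independent of $X$. Put
\[
t^2=\E\,\W^2(\nu_A^{X_T},\mu_A^{X_T}).
\]
We first show that
\begin{equation}\label{eq:triangle}
w_s\le w_r+\sqrt{1+L^2}\;t.
\end{equation}
Fix $T$, $A$ and $x\in E_T$. Let $P$ be the law on $E_{T^c}$ obtained by drawing $a\sim\nu_A^x$ and then drawing the remaining sites from $\mu^{(x,a)}$. Coupling $\nu^x$ and $P$ with the same $a$ gives
\[
\W^2(\nu^x,P)\le\int\W^2(\nu^{(x,a)},\mu^{(x,a)})\,\nu_A^x(\dd a).
\]
To compare $P$ with $\mu^x$, couple their $A$-marginals optimally, and then couple the conditional laws optimally. By $\Exc(L)$,
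\[
\W^2(P,\mu^x)\le(1+L^2)\,\W^2(\nu_A^x,\mu_A^x).
\]
The set $T\cup A$ is uniform of size $n-r$. The triangle inequality for $\W$, followed by Minkowski's inequality in $(T,A,X_T)$, gives \eqref{eq:triangle}.

\emph{Proof of (i).} Take an optimal coupling of $\nu^x$ and $\mu^x$, which does not depend on $A$, and project it onto $A$. Each free site belongs to $A$ with probability $\ell/s$, so $t^2\le(\ell/s)w_s^2\le2\delta w_s^2$. Since $2\delta(1+L^2)=1/4$, inequality \eqref{eq:triangle} gives $w_s\le w_r+w_s/2$.

\emph{Proof of (ii).} We use Marton's sequential coupling \cite{Mar96,DGW04}, in a random order. Draw $T$ and $X_T\sim\nu_T$, and put $Y_T=X_T$ and $T_0=T$. For $k=0,\dots,\ell-1$, suppose that $(T_k,X_{T_k},Y_{T_k})$ has been constructed. Choose $i$ uniformly in $T_k^c$, independently of the spins drawn so far. Draw $(X_i,Y_i)$ from an optimal coupling of $\nu_i^{X_{T_k}}$ and $\mu_i^{Y_{T_k}}$, and set $T_{k+1}=T_k\cup\{i\}$.

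Given $T$ and the chosen indices, $X_{T_k}$ has law $\nu_{T_k}$. Given also $X_T$, the pair $(X_A,Y_A)$ with $A=T_\ell\setminus T$ is a coupling of $\nu_A^{X_T}$ and $\mu_A^{X_T}$. Hence $t^2\le D_\ell$, where
\[
D_k=\E\|X_{T_k}-Y_{T_k}\|^2,\qquad D_0=0.
\]
By the triangle inequality,
\[
D_{k+1}-D_k\le2\,\E\,\W^2(\nu_i^{X_{T_k}},\mu_i^{X_{T_k}})+2\,\E\,\W^2(\mu_i^{X_{T_k}},\mu_i^{Y_{T_k}}).
\]
The first term is at most $4\beta e_{s-k}$, by $\Site(\beta)$, (F1) and \eqref{eq:es}. For the second, $i$ is uniform among $s-k$ sites given the past, and for all $x,y\in E_{T_k}$,
\[
\sum_{j\notin T_k}\W^2(\mu_j^x,\mu_j^y)\le\W^2(\mu^x,\mu^y)\le L^2\|x-y\|^2.
\]
Therefore
\[
D_{k+1}\le\Big(1+\frac{2L^2}{s-k}\Big)D_k+4\beta e_{s-k}.
\]
Since $D_0=0$ and $s-k\ge r+1$, iteration gives
\[
D_\ell\le4\beta(\phi_s-\phi_r)\exp\Big(\frac{2L^2(\ell-1)}{r+1}\Big)\le4\beta(\phi_s-\phi_r)\,e^{4L^2\delta}\le8\beta(\phi_s-\phi_r).
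\]
Substituting in \eqref{eq:triangle} and using $8(1+L^2)=1/\delta$ proves (ii).
\end{proof}

\subsubsection{Summing over scales}

\begin{lemma}\label{lem:scales}
Let $n_*=\lceil(1-\delta)n\rceil$ and $\Theta=\exp(4\beta\kappa\delta^{-3/2})$. For all $s\le n_*$,
\[
\phi_s\le\beta\Theta^2\,\mathsf I,\qquad w_s\le\frac{2\beta\Theta}\delta\sqrt{\mathsf I}.
\]
Moreover, $w_n\le4\beta\Theta\sqrt{\mathsf I}/\delta$.
\end{lemma}

\begin{proof}
Define $u_s=\sqrt{\mathsf I}+2\kappa w_s/\sqrt\delta$. Fix $1\le s\le n_*$, and put $\ell=\lceil\delta s\rceil$ and $r=s-\ell$. Then $\ell-1<\delta s$ and $r+1>(1-\delta)s\ge s/2$, so
\[
\ell-1\le2\delta(r+1).
\]
If $r<j<s$, then $j-r\le\ell-1\le2\delta j$. Lemma~\ref{lem:transport}(i) therefore gives $w_j\le2w_r$ for all $r\le j<s$. Also, $n-k+1>\delta n$ whenever $k\le n_*$. Summing Lemma~\ref{lem:energy} over $r<k\le s$ yields
\begin{equation}\label{eq:stepphi}
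\phi_s-\phi_r\le\frac{\beta\ell}n\Big(\mathsf I+\frac{4\kappa^2w_r^2}\delta\Big)\le\frac{\beta\ell}n\,u_r^2.
\end{equation}
Lemma~\ref{lem:transport}(ii) now gives
\begin{equation}\label{eq:stepw}
w_s\le w_r+\frac\beta{\sqrt\delta}\sqrt{\frac\ell n}\;u_r,
\qquad\text{and hence}\qquad
u_s\le u_r\Big(1+\frac{2\beta\kappa}\delta\sqrt{\frac\ell n}\Big).
\end{equation}

Iterating the map $s\mapsto s-\lceil\delta s\rceil$ produces levels $s=s_0>s_1>\dots>s_m=0$. The gaps $\ell_j=s_j-s_{j+1}$ satisfy $\ell_j\ge\delta s_j$, so
\[
\sqrt{s_j}-\sqrt{s_{j+1}}\ge\frac{\ell_j}{2\sqrt{s_j}}\ge\frac12\sqrt{\delta\ell_j}.
\]
It follows that
\begin{equation}\label{eq:sum}
\sum_j\sqrt{\ell_j/n}\le\frac2{\sqrt\delta},\qquad\sum_j\ell_j/n\le1.
\end{equation}
Since $u_0=\sqrt{\mathsf I}$, the second inequality in \eqref{eq:stepw} shows that $u_{s_j}\le\Theta\sqrt{\mathsf I}$ for all $j$. Insert this bound into \eqref{eq:stepphi} and into the first inequality in \eqref{eq:stepw}, and sum using \eqref{eq:sum}. This proves the bounds on $\phi_s$ and $w_s$.

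Finally, $n-n_*\le\delta n$, so $w_n\le2w_{n_*}$ by Lemma~\ref{lem:transport}(i). This is trivial if $n_*=n$.
\end{proof}

\subsubsection{Recovering the full entropy}

Summing Lemma~\ref{lem:energy} up to $s=n$ would lose a factor $\log n$. We avoid this by conditioning each half of the system on the other half. The resulting estimate is in the spirit of the HWI inequality \cite{OV00} and of \cite{Mar13}.

\begin{lemma}\label{lem:hwi}
For $1\le s\le n-1$,
\[
\phi_n\le\phi_{n-s}+\phi_s+\kappa\,w_nw_s+\tfrac12\kappa L\,w_n^2.
\]
\end{lemma}

\begin{proof}
Fix $T$ of size $s$, and let $S=T^c$. For $x,y\in E_S$, put $y_\tau=x+\tau(y-x)$. By \eqref{eq:score},
\[
\log\frac{\dd\mu^x}{\dd\mu^y}(z)=\int_0^1\big\langle y-x,\ \nabla_SH(y_\tau,z)-\mu^{y_\tau}[\nabla_SH(y_\tau,\cdot)]\big\rangle\,\dd\tau.
\]
Integrate against $\nu^x$, and apply \eqref{eq:force} and $\Exc(L)$:
\begin{align*}
\KL(\nu^x\|\mu^y)-\KL(\nu^x\|\mu^x)
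&\le\kappa\|y-x\|\int_0^1\W(\nu^x,\mu^{y_\tau})\,\dd\tau\\
&\le\kappa\|y-x\|\,\W(\nu^x,\mu^x)+\tfrac12\kappa L\|y-x\|^2.
\end{align*}
Let $(X,Y)$ be an optimal coupling of $\nu$ and $\mu$. Then $\nu_T=\E\,\nu^{X_S}$ and $\mu_T=\E\,\mu^{Y_S}$. Joint convexity of relative entropy and the Cauchy--Schwarz inequality give
\[
\KL(\nu_T\|\mu_T)\le\E\,\KL(\nu^{X_S}\|\mu^{X_S})+\kappa w_n\big(\E\,\W^2(\nu^{X_S},\mu^{X_S})\big)^{1/2}+\tfrac12\kappa Lw_n^2.
\]
By the chain rule, $\phi_n=\KL(\nu_T\|\mu_T)+\E\,\KL(\nu^{X_T}\|\mu^{X_T})$. Average over $T$, using Jensen's inequality for the square root.
\end{proof}

We can now finish. For $n=1$ the theorem follows directly from $\Site(\beta)$. For $n\ge2$, take $s=\lfloor n/2\rfloor$ in Lemma~\ref{lem:hwi}. Both $s$ and $n-s$ are at most $n_*$, so Lemma~\ref{lem:scales} gives
\[
\KL(\nu\|\mu)\le2\beta\Theta^2\Big(1+\frac{4\beta\kappa(1+L)}{\delta^2}\Big)\mathsf I
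\le2\beta\exp\Big(\frac{8\beta\kappa}{\delta^{3/2}}+\frac{4\beta\kappa(1+L)}{\delta^2}\Big)\mathsf I.
\]
Since $1/\delta\le8(1+L)^2$, the exponent is at most $(182+256)\beta\kappa(1+L)^5$. Hence $\KL(\nu\|\mu)\le\frac\gamma2\mathsf I$. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

The implication (a)$\Rightarrow$(b) holds because $\LSI(\gamma)$ implies $\PI(\gamma)$ and passes to marginals. The implication (c)$\Rightarrow$(a) is Theorem~\ref{thm:main}.

It remains to show that $\PI(\alpha)$ for all $\mu^x$ implies $\Exc(\alpha\kappa)$. We recall the argument of \cite{Kuw10} and \cite[Thm.~4.1]{Sri25}. Let $x,y\in E_T$ and $y_\tau=x+\tau(y-x)$. For bounded Lipschitz $g$ on $E_{T^c}$, put
\[
g_\tau(z)=\inf_{z'}\Big\{g(z')+\frac{\|z-z'\|^2}{2\tau}\Big\},\qquad g_0=g.
\]
This function is Lipschitz in $(\tau,z)$, and $\partial_\tau g_\tau=-\frac12\|\nabla g_\tau\|^2$ almost everywhere. Write $a_\tau^2=\mu^{y_\tau}[\|\nabla g_\tau\|^2]$. By \eqref{eq:score}, for almost every $\tau$,
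\begin{align*}
\frac{\dd}{\dd\tau}\mu^{y_\tau}[g_\tau]
&=-\tfrac12a_\tau^2-\mathsf{cov}_{\mu^{y_\tau}}\big(g_\tau,\langle y-x,\nabla_TH(y_\tau,\cdot)\rangle\big)\\
&\le-\tfrac12a_\tau^2+\alpha\kappa\|y-x\|\,a_\tau
\ \le\ \tfrac12\alpha^2\kappa^2\|y-x\|^2.
\end{align*}
Here we applied the Poincar\'e inequality to both arguments of the covariance. Integrate over $\tau\in[0,1]$. Kantorovich duality, $\frac12\W^2(\mu^x,\mu^y)=\sup_g\{\mu^y[g_1]-\mu^x[g]\}$, completes the proof. \qed

\subsection{Proofs of the results on super-quadratic potentials}

\begin{proof}[Proof of Proposition~\ref{prop:site}]
Fix $x\in E_T$ and $i\notin T$, and suppress $x$ from the notation. The marginal of site $i$ is proportional to $e^{-U}$, where
\[
\nabla U(a)=\mu^a[\nabla_iH(a,\cdot)].
\]
Put $\widetilde U=U+g_i$ and $\widetilde H=H+g_i$. For $a,b\in E_i$,
\begin{align*}
\langle\nabla\widetilde U(a)-\nabla\widetilde U(b),a-b\rangle
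={}&\mu^a\big[\langle\nabla_i\widetilde H(a,\cdot)-\nabla_i\widetilde H(b,\cdot),a-b\rangle\big]\\
&+\big\langle\mu^a[\nabla_iH(b,\cdot)]-\mu^b[\nabla_iH(b,\cdot)],a-b\big\rangle.
\end{align*}
The first term is at least $\lambda\|a-b\|^2$. By \eqref{eq:force} and $\Exc(L)$, the second is at least $-\kappa L\|a-b\|^2$. So $\widetilde U$ is $(\lambda-\kappa L)$-strongly convex, and (F2) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:super}]
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) were proved above, and they did not use $\Site$. Assume (c). Put $\lambda=\kappa L+1$, choose $R>0$ with $v(R)\ge\lambda+\kappa+1$, and let $M=(\lambda+\kappa-v(0))_+$. Define $g_i(a)=\chi(\|a\|)$, where $\chi(0)=0$ and
\[
\chi'(t)=\begin{cases}Mt,&0\le t\le R,\\(MR+R-t)_+,&t\ge R.\end{cases}
\]
The gradient of $g_i$ is Lipschitz. Its Hessian equals $M\,\mathrm{Id}$ in the ball of radius $R$, and is at least $-\mathrm{Id}$ almost everywhere outside it. So $x_i\mapsto H(x)+g_i(x_i)$ is $\lambda$-strongly convex. The oscillation of $g_i$ is $B=M(M+1)R^2/2$. Proposition~\ref{prop:site} gives $\Site(e^B)$, and Theorem~\ref{thm:main} gives (a).
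\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dob}]
Use the functions $g_i$ from the previous proof with $\lambda=1$. By (F2), the law of each site given all the others satisfies $\PI(\beta_0)$, with $\beta_0$ depending only on $\kappa$ and $v$. Wu's theorem \cite[Thm.~2.1]{Wu06} states that a measure with finite second moments and Dobrushin spectral radius $\varrho<1$ satisfies
\[
\mathsf{var}[g]\le\frac1{1-\varrho}\sum_i\E\,\mathsf{var}\big[g\mid(X_j)_{j\ne i}\big].
\]
The Dobrushin matrix of $\mu^x$ is dominated entrywise by a principal submatrix of $(c_{ij})$, so its spectral radius is at most $\varrho$. Hence every $\mu^x$ satisfies $\PI(\beta_0/(1-\varrho))$, and Theorem~\ref{thm:super} applies.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gibbs}}

Resampling $X_T$ does not increase the relative entropy. It produces a law $\nu=f\mu$ in which $f$ depends only on $x_S$. After $X_S$ is resampled, the relative entropy equals $\KL(\nu_T\|\mu_T)$.

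Suppose first that $f$ is bounded above and away from zero. Identity \eqref{eq:grad} holds with $U=T$, and its first term vanishes. By \eqref{eq:force} and (F1),
\[
\|\nabla\log f_T(x)\|^2\le\kappa^2\,\W^2(\nu^x,\mu^x)\le2\gamma\kappa^2\,\KL(\nu^x\|\mu^x).
\]
The log-Sobolev inequality for $\mu_T$ and the chain rule give
\[
\KL(\nu_T\|\mu_T)\le\gamma^2\kappa^2\big(\KL(\nu\|\mu)-\KL(\nu_T\|\mu_T)\big).
\]
This is the claimed contraction. It extends to general $f$ by truncation and lower semicontinuity.

For the second claim, couple the final state of each chain optimally with an exact sample from $\mu$, independently across chains. By $\PI(\gamma)$, the average of $F$ over the exact samples has variance at most $\gamma/N$. The two averages differ in $L^2$ by at most $\W(\rho_J,\mu)$, which is bounded by (F1). \qed

\end{document}
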